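# Exact Steady-State Performance of Random Reshuffling, Uniformly in the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step-size $\mu$, stochastic gradient descent under random reshuffling settles in a neighborhood of the minimizer of a strongly convex empirical risk. Ying, Yuan, Vlaski and Sayed bounded its mean-square deviation (MSD) by $O(\mu^2N^2)$ for $N$ samples and $\mu=O(1/N)$, and computed the MSD of a linear long-term model. Later work sharpened the order of the bound. This work determines the steady-state MSD of the algorithm itself. We first show, under the original assumptions, that the mean-square distance between the algorithm and a linear model is $O(\mu^2)$, with a constant and a step-size range that do not depend on $N$. When the individual losses have Lipschitz Hessians, we then derive a closed-form expression for the MSD with *relative* error $O(\sqrt\mu)$, uniformly in the sample size, the dimension and the position within the epoch. The expression contains two terms that the long-term model misses, and each can contribute at leading order.

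**Index Terms.** Random reshuffling, stochastic gradient descent, constant step-size, mean-square deviation, long-term model.

## I. MOTIVATION

Let $Q_1,\dots,Q_N$ be the losses associated with $N\ge2$ training samples, and let

$$w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1N\sum_{n=1}^NQ_n(w).\tag{1}$$

In each epoch $k=0,1,\dots$, random reshuffling draws an independent uniform permutation $\sigma^k$ and computes

$$w_i^k=w_{i-1}^k-\mu\nabla Q_{\sigma^k(i)}(w_{i-1}^k),\quad i=1,\dots,N,\qquad w_0^{k+1}=w_N^k.\tag{2}$$

The initial point is deterministic. We ask for the value of $\mathbb E\|w_i^k-w^\star\|^2$ when $k$ is large.

Suppose the gradients are $\delta$-Lipschitz and $J$ is $\nu$-strongly convex, and let $\mathcal K$ be the gradient noise variance at $w^\star$. Ying, Yuan, Vlaski and Sayed [1, Theorem 1] proved that

$$\limsup_{k\to\infty}\mathbb E\|w_0^k-w^\star\|^2\le\frac{4\mu^2\delta^2N^2}{\nu^2}\mathcal K\qquad\text{for }\mu\le\frac{\nu}{3\delta^2N}.\tag{3}$$

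Assuming a Lipschitz Hessian, they then computed the MSD of a linear long-term model [1, Theorem 2] and expressed it through a hyperbolic tangent. However, their bound on the mismatch between the model and the algorithm [1, Lemma 2] has order $\mu^2N$, which exceeds the MSD of the model. Their formula is therefore established for (2) only when the two recursions coincide, as they do for quadratic losses with a common Hessian.

Bound (3) has since been improved several times; see the survey [2]. Mishchenko, Khaled and Richtárik [3] obtained $O(\mu^2N\mathcal K\delta/\nu)$ for convex losses and $\mu=O(1/(\delta N))$. Their range extends to $\mu\le1/\delta$ if every loss is strongly convex. The optimal order for quadratic risks was found in [4]–[6]. For risks with a $\kappa$-Lipschitz Hessian, the best bound we know is that of Li [7, Theorem 3.4]. It allows nonconvex losses, and its steady-state part is

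$$\frac{64\delta^2G^2}{\nu^2}\mu^2+\frac{6\delta^2G^2}{\nu}\mu^3N^2+\frac{8\kappa^2G^4}{9\nu^2}\mu^4N^2\qquad\text{for }\mu\le\frac{\nu}{32\delta^2N},\tag{4}$$

where $G\ge\max_n\|\nabla Q_n(w^\star)\|$ also depends on the initial point. Step-sizes of order $1/\delta$ were treated by Nagaraj, Jain and Netrapalli [8] and by Liu [9]. The latter bounds the noise term in the excess risk of an averaged iterate by $O(\mathcal K\min\{\mu,\mu^2\delta N\})$. Chen and Zhang [10] extend this to the last iterate, up to logarithms.

These results describe orders of magnitude. Finer information is available on particular aspects of the problem. The first-order bias appears in [11]–[13], the small step-size error is analyzed through splitting methods in [14], and variances for a quadratic model with state-independent noise are computed in [15]. To our knowledge, no earlier result gives the MSD of (2) up to a factor $1+o(1)$ uniformly in $N$. Uniformity matters because an expansion for fixed $N$ requires $\mu N\to0$, whereas $\mu N$ need not be small for large data sets.

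### A. Overview of results

- Lemma 1 gives the MSD of the long-term model at every position within the epoch. An upper bound was given in [1, Theorem 3].
- Theorem 1 bounds the mismatch by $O(\mu^2)$ for all $\mu\le1/\delta$, under the assumptions of [1]. The sample size disappears from both the bound and the step-size condition.
- Corollary 1 deduces an MSD bound that improves (4) for convex losses. Corollary 2 shows that the hyperbolic formula of [1] is asymptotically exact for (2) whenever $\mu\to0$ and $\mu N^2\to\infty$.
- Theorem 2 is the main result. Under a smoothness condition on the individual losses, it gives the MSD of (2) with relative error $O(\sqrt\mu)$, with no condition linking $\mu$ and $N$.
- Section V shows that the order $\mu^2$ in Theorem 1 and the condition $\mu N^2\to\infty$ cannot be improved.

## II. THE LONG-TERM MODEL

### A. Conditions on the Losses

**Assumption 1 (Losses).** Each $Q_n$ is convex with a $\delta$-Lipschitz gradient, and $J$ is $\nu$-strongly convex.

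**Assumption 2 (Hessian of the risk).** The Hessian $H=\nabla^2J(w^\star)$ exists, and $\xi(w)=\nabla J(w)-H(w-w^\star)$ satisfies $\|\xi(w)\|\le\frac\kappa2\|w-w^\star\|^2$ for all $w$.

Assumption 2 holds when $\nabla^2J$ is $\kappa$-Lipschitz, as is assumed in [1]. We write

$$g_n=\nabla Q_n(w^\star),\quad R=\frac1N\sum_ng_ng_n^{\mathsf T},\quad\mathcal K=\operatorname{Tr}R,\quad\mathcal K_4=\frac1N\sum_n\|g_n\|^4.$$

Note that $\sum_ng_n=0$. We assume $\mathcal K>0$ and use three dimensionless quantities:

$$\chi=\frac\delta\nu,\qquad\tau=\mu\delta N,\qquad\Gamma=1+\frac{\kappa\sqrt{\mathcal K_4}}{\delta^2\sqrt{\mathcal K}}.$$

The letter $C$ denotes a numerical constant, and $C_\chi$ a constant that depends only on $\chi$. Both may change from line to line. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a random vector, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We sometimes use the single time index $t=kN+i$, writing $w_t=w_i^k$ and, for $1\le i\le N$, $n_t=\sigma^k(i)$.

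### B. Performance across Epochs and over Iterations

The long-term model is the linear recursion

$$z_t=Az_{t-1}-\mu g_{n_t},\qquad A=I-\mu H,\qquad z_0=0,\tag{5}$$

driven by the same permutations as (2). It differs from the model in [1] in that the noise is evaluated at $w^\star$. Let $\varphi(x)=1-\tanh(x)/x$, and define

$$\mathcal L=\frac1{N-1}\operatorname{Tr}\Big(H^{-2}\big[N(I-A)(I+A)^{-1}-(I-A^N)(I+A^N)^{-1}\big]R\Big),\tag{6}$$

$$\mathcal P_i=\frac2{N-1}\operatorname{Tr}\Big(H^{-2}(I-A^i)(A^i-A^N)(I+A^N)^{-1}R\Big),\tag{7}$$

$$\mathcal T=\frac\mu2\operatorname{Tr}\Big(\varphi\big(\tfrac{\mu N}2H\big)H^{-1}R\Big).\tag{8}$$

Here $\mathcal L$ is the leading term of [1, Theorem 2], and $\mathcal T$ is the hyperbolic expression of [1] without its factor $N/(N-1)$. The term $\mathcal P_i\ge0$ vanishes at $i=0$ and $i=N$. It describes the periodic behavior within an epoch.

**Lemma 1 (Performance of the model).** *Let $\mu\le1/\delta$. Then $\mathbb E\|z_i^k\|^2\to\mathcal L+\mathcal P_i$ as $k\to\infty$. Moreover,*

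$$\mathbb E\|z_0^k\|^2\le\mathcal L\le2\min\{\mu\operatorname{Tr}(H^{-1}R),\ \mu^3N^2\operatorname{Tr}(HR)\},\tag{9}$$

$$\Big|\mathcal L-\Big(1+\frac1N\Big)\mathcal T\Big|\le C_\chi\mu\delta\,\mathcal T,\qquad\frac{\mu\mathcal K}{\delta}\min\{1,\tau^2\}\le C_\chi\mathcal T.\tag{10}$$

**Lemma 2 (Moments of the model).** *Let $\mu\le1/\delta$, $Z=\sup_t\|z_t\|_2$ and $\gamma=\sup_t\|z_t-z_{t-1}\|_2$. Then*

$$Z^2\le\mathcal K\min\Big\{\frac{2\mu}\nu,8\mu^2N\Big\},\qquad\gamma^2\le6\mu^2\mathcal K,\qquad\sup_t\|z_t\|_4^2\le C\sqrt{\mathcal K_4}\min\Big\{\frac\mu\nu,\mu^2N\Big\}.$$

*Proof.* See Appendix A for both lemmas. ∎

## III. MISMATCH BETWEEN THE ALGORITHM AND THE MODEL

### A. Bias of the Gradient Approximation

Given the past, the next sample is uniform over those not yet used in the epoch. The gradient bias is therefore an average over the unused samples, evaluated at a point that depends on which samples these are. When $\mu N$ is large, this point cannot be replaced by the starting point of the epoch. The next lemma uses instead the fact that any single sample has little influence on it.

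**Lemma 3 (Average over unused samples).** *Let $\mu\le1/\delta$. Let $f_1,\dots,f_N:\mathbb R^M\to\mathbb R^M$ be $\ell$-Lipschitz, with $f_n(0)=0$ and $\sum_nf_n\equiv0$. For $0\le i<N$ and $m=N-i$,*

$$\Big\|\frac1m\sum_{l>i}f_{\sigma^k(l)}(z_i^k)\Big\|_2\le\ell\Big(4\gamma+\frac{6Z}{\sqrt m}\Big).$$

*Proof.* See Appendix B. ∎

The proof adapts the second-moment argument of Feldman and Vondrák [16] for stable learning algorithms to sampling without replacement.

### B. Mismatch Bound

**Theorem 1 (Mismatch independent of the sample size).** *Let Assumptions 1 and 2 hold, and let $\mu\le1/\delta$. Put $\alpha=\exp(-\min\{\mu\nu/400,\ 1/(7N)\})$. For every $t\ge0$,*

$$\mathbb E\|w_t-w^\star-z_t\|^2\le8\alpha^t\|w_0-w^\star\|^2+C\mu^2\mathcal D,\tag{11}$$

*where*

$$\mathcal D=\frac{\delta^2}{\nu^2}\mathcal K+\frac{\kappa^2\mathcal K_4}{\nu^4}\min\{1,\mu\nu N\}^2\le C_\chi\Gamma^2\mathcal K.$$

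*Proof.* See Appendix C. ∎

Besides Lemma 3, the proof uses the permutation-swap coupling of [8], [9]. We apply it jointly to the algorithm and the model, through a midpoint convexity gap. The individual losses need not be strongly convex, and no bound on the gradients or iterates is assumed.

**Corollary 1 (MSD bound).** *Under the conditions of Theorem 1,*

$$\mathbb E\|w_0^k-w^\star\|^2\le16\alpha^{kN}\|w_0^0-w^\star\|^2+4\min\{\mu\operatorname{Tr}(H^{-1}R),\ \mu^3N^2\operatorname{Tr}(HR)\}+C\mu^2\mathcal D.$$

*Proof.* Combine (9) and (11) with $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

Compared with (4), the step-size range is larger by the factor $32N\delta/\nu$. The cubic term is smaller by at least the factor $\delta/\nu$, since $\operatorname{Tr}(HR)\le\delta\mathcal K$. The two terms of $\mu^2\mathcal D$ are at most the other two terms of (4), up to numerical constants.

**Corollary 2 (Validity of the hyperbolic formula).** *Under the conditions of Theorem 1, for $0\le i\le N$,*

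$$\limsup_{k\to\infty}\Bigg|\sqrt{\frac{\mathbb E\|w_i^k-w^\star\|^2}{\mathcal T+\mathcal P_i}}-1\Bigg|\le C_\chi\Gamma\Big(\sqrt{\mu\delta}+\frac1{N\sqrt{\mu\delta}}\Big).$$

*Proof.* Theorem 1, Lemma 1 and the triangle inequality give

$$\limsup_{k\to\infty}\Big|\,\|w_i^k-w^\star\|_2-\sqrt{\mathcal L+\mathcal P_i}\,\Big|\le C_\chi\Gamma\mu\sqrt{\mathcal K}\le C_\chi\Gamma\frac{\sqrt{\mu\delta}}{\min\{1,\tau\}}\sqrt{\mathcal T}.\tag{12}$$

By (10), replacing $\mathcal L$ with $\mathcal T$ changes the square root by at most $C_\chi(\mu\delta+1/N)\sqrt{\mathcal T}$. ∎

## IV. STEADY-STATE PERFORMANCE OF THE ALGORITHM

When $\mu N^2$ stays bounded, the mismatch can be as large as the model itself. To compute it we need second-order information on each loss. This is the only assumption we add to those of [1].

**Assumption 3 (Hessians of the losses).** Each $H_n=\nabla^2Q_n(w^\star)$ exists, and $\xi_n(w)=\nabla Q_n(w)-g_n-H_n(w-w^\star)$ satisfies $\|\xi_n(w)\|\le\frac\kappa2\|w-w^\star\|^2$ for all $w$.

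Assumption 3 implies Assumption 2. It holds for least-squares and regularized logistic regression.

To second order in $\mu$, an epoch started at $w^\star$ moves the iterate by $\mu^2\sum_{j<l}H_{\sigma(l)}g_{\sigma(j)}$. This sum and its mean were identified by Gürbüzbalaban, Ozdaglar and Parrilo [11]. We also need its covariance.

**Lemma 4 (Ordered double sums).** *Let $B_1,\dots,B_N$ be matrices with average $\bar B$, and put $c_{nn'}=B_ng_{n'}-B_{n'}g_n$. For a uniform permutation $\sigma$, the vector $X=\sum_{j<l}B_{\sigma(l)}g_{\sigma(j)}$ satisfies*

$$\mathbb EX=-\frac12\sum_nB_ng_n,\qquad\operatorname{Cov}X=\frac1{12}\Big(N^3\bar BR\bar B^{\mathsf T}+\sum_{n<n'}c_{nn'}c_{nn'}^{\mathsf T}\Big).$$

*Proof.* See Appendix D. ∎

With the notation $\|x\|_W^2=x^{\mathsf T}Wx$, define

$$b=-\frac1{2N}H^{-1}\sum_nH_ng_n,\qquad\Theta=\frac1{N^2}\sum_{n<n'}\|H_ng_{n'}-H_{n'}g_n\|_{H^{-1}}^2.\tag{13}$$

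Since $\|H_n\|\le\delta$, we have $\|b\|\le\chi\sqrt{\mathcal K}/2$ and $\Theta\le2\chi\delta\mathcal K$.

**Theorem 2 (Steady-state MSD).** *Let Assumptions 1 and 3 hold, and let $\mu\le1/\delta$. Define*

$$\boxed{\ \mathcal M_i=\mathcal T+\mathcal P_i+\mu^2\|b\|^2+\frac{\mu^3}{24}\min\Big\{N,\frac1{\mu\delta}\Big\}\Theta\ }\tag{14}$$

*Then, for every $N\ge2$ and $0\le i\le N$,*

$$\limsup_{k\to\infty}\Bigg|\sqrt{\frac{\mathbb E\|w_i^k-w^\star\|^2}{\mathcal M_i}}-1\Bigg|\le C_\chi\Gamma\sqrt{\mu\delta}.\tag{15}$$

*In the range $\mu\le\nu/(3\delta^2N)$ of (3), this holds without convexity of the individual losses.*

*Proof.* See Appendix E. ∎

The right side of (15) does not involve $N$, $M$ or $i$. Along any sequence of problems with $\chi$ and $\Gamma$ bounded and $\mu\delta\to0$, expression (14) is therefore both an upper and a lower bound on the steady-state MSD, up to a factor tending to one.

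## V. LIMITING CASES AND QUADRATIC RISKS

### A. Three Regimes

Consider the starting points of the epochs, where $\mathcal P_0=0$. If $\mu\delta\to0$ and $\mu\nu N\to\infty$, then (14) reduces to $\frac\mu2\operatorname{Tr}(H^{-1}R)$, the known value for sampling with replacement. If $\tau\to0$, then $\varphi(x)\sim x^2/3$ gives

$$\mathcal M_0\sim\mu^2\|b\|^2+\frac{\mu^3}{24}\big(N^2\operatorname{Tr}(HR)+N\Theta\big).\tag{16}$$

Suppose $N$ is large and $b\ne0$. As $\mu$ decreases, the MSD falls first by 10 dB per decade, then by 30 dB, and finally by 20 dB. The last transition occurs near

$$\mu=\frac{24\|b\|^2}{N^2\operatorname{Tr}(HR)+N\Theta}.$$

This is consistent with the experiments in [1], which show 20 dB per decade for $N=25$ and 30 dB per decade for $N=1000$.

### B. Quadratic Risks

*The term in $b$ is needed.* Let $N$ be even and $M=1$. Take half of the losses equal to $\frac34w^2+w$ and the other half equal to $\frac14w^2-w$. Then $H=\mathcal K=\Gamma=1$, $\chi=3/2$ and $b=-1/4$.

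Since $\mathcal T\le\mu^3N^2/24$, we have $\mathcal M_0/\mathcal T\ge1+3/(2\mu N^2)$. The hyperbolic formula thus fails to be asymptotically exact whenever $\mu N^2$ stays bounded. If $\mu N^2\to0$, the MSD is asymptotic to $\mu^2/16$ while $\mathcal L=o(\mu^2)$. Hence the order $\mu^2$ in Theorem 1 is optimal.

*The term in $\Theta$ is needed.* Let $N=3$, with $Q_1=w$, $Q_2=-w$ and $Q_3=\frac32w^2$. Then $H=1$, $R=2/3$, $b=0$ and $\Theta=2$. The long-term model gives $\mathcal L\sim\mu^3/3$, whereas (16) gives $\mu^3/2$.

This case can be checked directly. One epoch maps $w$ to $(1-3\mu)w+3\mu^2s$, where $s=\pm1$ with probability $1/6$ each and $s=0$ otherwise. The steady-state MSD is exactly $\mu^3/(2-3\mu)$.

## VI. CONCLUDING REMARKS

To leading order, the steady-state MSD of random reshuffling is the sum of a hyperbolic term, a periodic term, a squared bias, and a term caused by the ordering of pairs of samples. Table I compares this with earlier results.

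**Table I.** Steady-state MSD at the start of an epoch. Only the dependence on $\mu$ and $N$ is shown.

| Result | Hessian condition | Step-size | MSD |
|---|---|---|---|
| [1, Theorem 1] | none | $O(1/N)$ | $O(\mu^2N^2)$ |
| [3, Theorem 2] | none | $O(1/N)$ | $O(\mu^2N)$ |
| [7, Theorem 3.4] | on the risk | $O(1/N)$ | $O(\mu^2+\mu^3N^2)$ |
| Corollary 1 | on the risk | $\le1/\delta$ | $O(\mu^2+\min\{\mu,\mu^3N^2\})$ |
| Theorem 2 | on the losses | $\le1/\delta$ | $(1+O(\sqrt\mu))\,\mathcal M_0$ |

We do not claim that the dependence of the error terms on $\delta/\nu$ is optimal. For $\mu>\nu/(3\delta^2N)$, our arguments require convex losses.

## APPENDIX A: PROOF OF LEMMAS 1 AND 2

In all appendices we translate coordinates so that $w^\star=0$. Note that $0\preceq A\preceq(1-\mu\nu)I$.

**Weighted sums.** Let $W_1,\dots,W_N$ be deterministic matrices with sum $W$. For $j\ne l$ we have $\mathbb Eg_{\sigma(j)}g_{\sigma(l)}^{\mathsf T}=-R/(N-1)$. Hence, as in [1, Lemma 1],

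$$\mathbb E\Big\|\sum_jW_jg_{\sigma(j)}\Big\|^2=\frac{N\sum_j\operatorname{Tr}(W_jRW_j^{\mathsf T})-\operatorname{Tr}(WRW^{\mathsf T})}{N-1}\le2\sum_j\operatorname{Tr}(W_jRW_j^{\mathsf T}).\tag{17}$$

We also need the fourth-moment bound

$$\Big\|\sum_jW_jg_{\sigma(j)}\Big\|_4^2\le C\sqrt{\mathcal K_4}\sum_j\|W_j\|^2.\tag{18}$$

To prove it, let $e_j=g_{\sigma(j)}-\mathbb E[g_{\sigma(j)}\mid\sigma(1),\dots,\sigma(j-1)]$. Then $\|e_j\|_4\le2\mathcal K_4^{1/4}$ and $e_N=0$. At step $j<N$, the average of the unused $g_n$ changes by $-e_j/(N-j)$. Therefore $g_{\sigma(l)}=e_l-\sum_{j<l}e_j/(N-j)$, and

$$\sum_jW_jg_{\sigma(j)}=\sum_{j<N}\Big(W_j-\frac1{N-j}\sum_{l>j}W_l\Big)e_j.$$

By Hardy's inequality $\sum_m(m^{-1}\sum_{l\le m}x_l)^2\le4\sum_lx_l^2$, the squared norms of these coefficients sum to at most $9\sum_j\|W_j\|^2$. Burkholder's square-function inequality [17] implies $\|\sum_jX_j\|_4^2\le C\sum_j\|X_j\|_4^2$ for martingale differences in a Hilbert space. This proves (18). The same inequality extends (18) to sums over independent epochs.

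**Proof of Lemma 2.** We have $z_t=-\mu\sum_{s=1}^tA^{t-s}g_{n_s}$. The squared norms of the weights $A^{t-s}$ sum to at most $1/(\mu\nu)$.

There is a second choice of weights. In a completed epoch that ended $u$ steps before $t$, we may subtract $A^u$ from every weight, because $\sum_ng_n=0$. Since $x(1-x)^u\le1/(u+1)$ on $[0,1]$, the new weights satisfy

$$\|A^u(A^{N-j}-I)\|\le\min\{1,N/(u+1)\}.$$

Including the current epoch, their squared norms sum to at most $N(2+\sum_{l\ge1}l^{-2})\le4N$. Applying (17) and (18) to both choices gives the bounds on $Z$ and $\|z_t\|_4$.

Finally, (17) gives $\mathbb E\|Hz_t\|^2\le2\mu\operatorname{Tr}(HR)\le2\mathcal K$. Since $z_t-z_{t-1}=-\mu(Hz_{t-1}+g_{n_t})$, we obtain $\gamma^2\le6\mu^2\mathcal K$. ∎

**Proof of Lemma 1.** All quantities are sums over an orthonormal eigenbasis of $H$, weighted by the diagonal entries of $R$. It suffices to treat one eigenvalue $\lambda$, with weight one. Put $\rho=1-\mu\lambda$. By (17) and the independence of the epochs,

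$$\mathbb E(z_i^k)^2=\rho^{2i}\,\mathbb E(z_0^k)^2+\frac{\mu^2}{N-1}\Big[N\frac{1-\rho^{2i}}{1-\rho^2}-\frac{(1-\rho^i)^2}{(1-\rho)^2}\Big].$$

Taking $i=N$ shows that $\mathbb E(z_0^k)^2$ increases to (6). Substituting this limit for general $i$ gives $\mathcal L+\mathcal P_i$.

The inequality in (17), with weights $\rho^{N-j}$, gives $\mathcal L\le2\mu^2/(1-\rho^2)\le2\mu/\lambda$. With weights $\rho^{N-j}-1$ it gives

$$\mathcal L\le\frac{2\mu^2N(1-\rho^N)^2}{1-\rho^{2N}}\le2\mu^3N^2\lambda.$$

This proves (9).

For $x>0$, the function $\varphi(x)$ lies between two constant multiples of $\min\{1,x^2\}$. This gives the second part of (10). If $\mu\delta>1/2$, the first part follows from the second and (9).

Suppose $\mu\delta\le1/2$, and write $\rho=e^{-2x}$, so that $x=\frac{\mu\lambda}2(1+O(\mu\lambda))$. Then

$$\mathcal L=\frac{N\tanh x-\tanh Nx}{(N-1)\lambda^2}=\frac{Nx\,[\varphi(Nx)-\varphi(x)]}{(N-1)\lambda^2}.$$

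We have $\varphi(x)/\varphi(Nx)=N^{-2}+O(x^2)$ uniformly in $N$. For $Nx\le1$ this follows from $\varphi(x)=x^2/3+O(x^4)$. For $Nx>1$, both the ratio and $N^{-2}$ are $O(x^2)$. Using also $|x\varphi'(x)|\le C\varphi(x)$, we conclude that

$$\mathcal L=\Big(1+\frac1N\Big)\frac\mu{2\lambda}\varphi\Big(\frac{\mu N\lambda}2\Big)\big(1+O(\mu\lambda)\big).\qquad∎$$

## APPENDIX B: PROOF OF LEMMA 3

Fix the epoch and drop the superscript $k$. The case $i=0$ is trivial. Let $U=\{\sigma(l):l>i\}$, and write $f_V$ for the average of the $f_n$ over a set $V$.

For $j\le i$, let $z^{-j}$ be the result of running (5) from the start of the epoch on $\sigma(1),\dots,\sigma(i)$ with $\sigma(j)$ omitted. Define $z^{-jl}$ similarly, with two samples omitted. The updates are non-expansive, so $\|z_i-z^{-j}\|\le\|z_j-z_{j-1}\|$. A list with one entry omitted is again a uniform sample without replacement. Consequently,

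$$\|z_i-z^{-j}\|_2\le\gamma,\qquad\|z^{-j}-z^{-jl}\|_2\le\gamma,\qquad\|z^{-j}\|_2\le Z,\qquad\|z^{-jl}\|_2\le Z.$$

Put $F_j=f_{\sigma(j)}(z^{-j})-f_U(z^{-j})$, so that $\|F_j\|_2\le2\ell Z$. Since $\sum_nf_n\equiv0$, we have $\sum_{j\le i}(f_{\sigma(j)}-f_U)=-Nf_U$. Therefore

$$\|f_U(z_i)\|_2\le2\ell\gamma+\frac1N\Big\|\sum_{j\le i}F_j\Big\|_2.\tag{19}$$

Let $\mathbb E_j$ denote conditional expectation given the earlier epochs and all $\sigma(l)$ with $l\le i$, $l\ne j$. Under this conditioning, $z^{-j}$ and $U\cup\{\sigma(j)\}$ are fixed, and $\sigma(j)$ is uniform on that set. Hence $\mathbb E_jF_j=0$. For distinct $j,l\le i$ it follows that

$$\mathbb EF_j^{\mathsf T}F_l=\mathbb E\big[(F_j-\mathbb E_lF_j)^{\mathsf T}(F_l-\mathbb E_jF_l)\big]-\mathbb E\big[(\mathbb E_lF_j)^{\mathsf T}(\mathbb E_jF_l)\big].\tag{20}$$

To bound the first term, note that $f_{\sigma(j)}(z^{-jl})-f_{U\cup\{\sigma(l)\}}(z^{-jl})$ is fixed under the conditioning of $\mathbb E_l$. Conditional expectation is the best mean-square approximation, so comparison with this vector gives

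$$\|F_j-\mathbb E_lF_j\|_2\le2\ell\gamma+\frac{2\ell Z}{m+1}.$$

For the second term, condition on the earlier epochs and on the first $i$ entries other than $\sigma(j)$ and $\sigma(l)$. These two entries are then a uniform pair of distinct elements from a set of size $m+2$. We can write $\mathbb E_lF_j=\psi_1(\sigma(j))$ and $\mathbb E_jF_l=\psi_2(\sigma(l))$, where $\psi_1$ and $\psi_2$ sum to zero over that set. Given $\sigma(j)$ as well, the mean of $\psi_2(\sigma(l))$ is $-\psi_2(\sigma(j))/(m+1)$. The second term of (20) is therefore at most $4\ell^2Z^2/(m+1)$ in absolute value.

Summing over $j$ and $l$, we obtain

$$\frac1{N^2}\Big\|\sum_{j\le i}F_j\Big\|_2^2\le4\ell^2\Big[\frac{Z^2}N+\Big(\gamma+\frac Z{m+1}\Big)^2+\frac{Z^2}{m+1}\Big]\le4\ell^2\Big(\gamma+\frac{3Z}{\sqrt m}\Big)^2.$$

Substituting into (19) proves the lemma. ∎

## APPENDIX C: PROOF OF THEOREM 1

A convex function $Q$ with a $\delta$-Lipschitz gradient satisfies [18, Theorem 2.1.5]

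$$Q(u)-Q(v)-\nabla Q(v)^{\mathsf T}(u-v)\ge\frac1{2\delta}\|\nabla Q(u)-\nabla Q(v)\|^2.\tag{21}$$

Consequently, $\|\nabla Q(u)-\nabla Q(v)\|^2\le\delta(\nabla Q(u)-\nabla Q(v))^{\mathsf T}(u-v)$, and $w\mapsto w-\mu\nabla Q(w)$ is non-expansive.

**Step 1: Error recursion.** Let $d_t=w_t-z_t$, $x_t=\mathbb E\|d_t\|^2$ and $S=\mu^2\delta^2\mathcal K/\nu$. Then $d_t=d_{t-1}-\mu p_t-\mu r_t$, where

$$p_t=\nabla Q_{n_t}(w_{t-1})-\nabla Q_{n_t}(z_{t-1}),\qquad r_t=\nabla Q_{n_t}(z_{t-1})-g_{n_t}-Hz_{t-1}.$$

Define

$$a_t=\mathbb E\,p_t^{\mathsf T}d_{t-1}\ge0,\qquad\varepsilon_t=\big\|\mathbb E[r_t\mid n_1,\dots,n_{t-1}]\big\|_2,$$

with $a_t=0$ for $t\le0$. We have $\mathbb E\|p_t\|^2\le\delta a_t$ and $\|r_t\|_2\le2\delta Z$. Expand $\|d_t\|^2$ and use $\|p+r\|^2\le\frac32\|p\|^2+3\|r\|^2$, $\mu\delta\le1$ and $Z^2\le2\mu\mathcal K/\nu$. This gives

$$x_t\le x_{t-1}-\frac\mu2a_t+2\mu\varepsilon_t\sqrt{x_{t-1}}+24\mu S.\tag{22}$$

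The same bounds control the length of one step:

$$\delta\,\mathbb E\|w_t-w_{t-1}\|^2\le3\mu^2\delta(\delta a_t+\delta^2Z^2+\mathcal K)\le3a_t+9S.\tag{23}$$

**Step 2: Recovering strong convexity.** We claim that

$$\nu x_{t-1}\le4a_t+\frac{48}N\sum_{u=1}^Na_{t-u}+160S.\tag{24}$$

Introduce the midpoint gap $G_n(u,v)=Q_n(u)+Q_n(v)-2Q_n(\frac{u+v}2)$. Convexity of $Q_n$ and strong convexity of $J$ give

$$0\le G_n(u,v)\le\tfrac12(\nabla Q_n(u)-\nabla Q_n(v))^{\mathsf T}(u-v),\qquad\frac1N\sum_nG_n(u,v)\ge\frac\nu4\|u-v\|^2.\tag{25}$$

Apply (21) to the pairs $(u,\frac{u+v}2)$ and $(v,\frac{u+v}2)$ and add. The result is $\|\nabla G_n\|^2\le2\delta G_n$, where the gradient is taken in both arguments. Hence $\sqrt{G_n}$ is $\sqrt{\delta/2}$-Lipschitz, and

$$G_n(u,v)\le2G_n(u',v')+\delta\|u-u'\|^2+\delta\|v-v'\|^2.\tag{26}$$

Write $t-1=kN+i$ with $0\le i<N$, and let $\sigma=\sigma^k$. For $j>i$, exchangeability and (25) give $\mathbb EG_{\sigma(j)}(w_i^k,z_i^k)\le a_t/2$.

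For $j\le i$, let $(w',z')$ be the iterates at position $i$ when entries $j$ and $i+1$ of $\sigma$ are swapped. Then $(w',z',\sigma(j))$ has the same law as $(w_i^k,z_i^k,\sigma(i+1))$. The two runs agree before step $j$, and they apply the same non-expansive maps in steps $j+1,\dots,i$. Their $j$-th steps have the same law. Thus

$$\mathbb E\|w'-w_i^k\|^2\le4\,\mathbb E\|w_j^k-w_{j-1}^k\|^2,\qquad\mathbb E\|z'-z_i^k\|^2\le4\mu^2\mathcal K.$$

By (23), (25) and (26),

$$\mathbb EG_{\sigma(j)}(w_i^k,z_i^k)\le a_t+12a_{kN+j}+40S.$$

Averaging over $j=1,\dots,N$ and using the last inequality of (25) proves (24).

**Step 3: Accumulated bias.** Apply Lemma 3 to $f_n(x)=\nabla Q_n(x)-g_n-\nabla J(x)$, with $\ell=2\delta$. Since $r_t=f_{n_t}(z_{t-1})+\xi(z_{t-1})$, we get

$$\varepsilon_t\le8\delta\gamma+\frac{12\delta Z}{\sqrt{m_t}}+\frac\kappa2\|z_{t-1}\|_4^2,$$

where $m_t$ cycles through $N,N-1,\dots,1$.

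Let $\theta=1/200$ and $q=1-\theta\mu\nu$. Any $h$ consecutive values of $m_s^{-1/2}$ sum to at most $2\sqrt h+2h/\sqrt N$. Split time into blocks of length $h=\lceil1/(\mu\nu)\rceil$. Since $q^{h/2}\le e^{-\theta/2}$, this gives

$$(1-q)\sum_{s=1}^tq^{(t-s)/2}m_s^{-1/2}\le C\big(\sqrt{\mu\nu}+N^{-1/2}\big).$$

The two bounds on $Z$ in Lemma 2 imply $Z(\sqrt{\mu\nu}+N^{-1/2})\le C\mu\sqrt{\mathcal K}$. Using the other bounds of that lemma, we obtain for all $t$

$$(1-q)\sum_{s=1}^tq^{(t-s)/2}\varepsilon_s\le\bar\varepsilon:=C\mu\nu\sqrt{\mathcal D}.\tag{27}$$

**Step 4: Solving the recursion.** Adding $\theta\mu$ times (24) to (22) gives

$$x_t-qx_{t-1}\le\mu\Big[-0.48\,a_t+\frac{0.24}N\sum_{u=1}^Na_{t-u}+2\varepsilon_t\sqrt{x_{t-1}}+25S\Big].\tag{28}$$

Define

$$Y_t=\theta\nu x_t+0.48(1-q)\sum_{s=1}^tq^{t-s}a_s\quad(t\ge0),\qquad Y_t=0\quad(t<0).$$

Iterate (28), multiply by $\theta\nu$, and use $2\sqrt{x_{s-1}}\le Y_{s-1}/(4\bar\varepsilon)+4\bar\varepsilon/(\theta\nu)$. With $S'=4\bar\varepsilon^2/(\theta\nu)+25S$, the result is

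$$Y_t\le q^tY_0+\frac1{2N}\sum_{u=1}^NY_{t-u}+\frac{1-q}{4\bar\varepsilon}\sum_{s=1}^tq^{t-s}\varepsilon_sY_{s-1}+S'.$$

We show by induction that $Y_t\le8\alpha^tY_0+4S'$. This is clear for $t\le0$. Since $\alpha\ge\sqrt q$ and $\alpha^{-N}\le7/6$, the induction hypothesis and (27) give

$$Y_t\le\alpha^tY_0+\Big(\frac12+\frac14\Big)\Big(\frac76\cdot8\alpha^tY_0+4S'\Big)+S'=8\alpha^tY_0+4S'.$$

Dividing by $\theta\nu$ proves (11). ∎

## APPENDIX D: PROOF OF LEMMA 4

Let $s_{nn'}=1$ if $n$ is visited after $n'$, and $s_{nn'}=-1$ otherwise. Since $\sum_ng_n=0$,

$$X=\sum_{n\ne n'}\frac{1+s_{nn'}}2B_ng_{n'}=-\frac12\sum_nB_ng_n+\frac12\sum_{n<n'}s_{nn'}c_{nn'}.$$

The product $s_{nn'}c_{nn'}$ depends only on the unordered pair. The signs have mean zero, and signs of disjoint pairs are independent. For distinct $n,n',n''$ we have $\mathbb Es_{nn'}s_{nn''}=1/3$. Therefore

$$4\operatorname{Cov}X=\sum_{n<n'}c_{nn'}c_{nn'}^{\mathsf T}+\frac13\Big[\sum_n\Big(\sum_{n'}c_{nn'}\Big)\Big(\sum_{n'}c_{nn'}\Big)^{\mathsf T}-2\sum_{n<n'}c_{nn'}c_{nn'}^{\mathsf T}\Big].$$

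Substituting $\sum_{n'}c_{nn'}=-N\bar Bg_n$ completes the proof. ∎

## APPENDIX E: PROOF OF THEOREM 2

In this appendix, the constants in $O(\cdot)$ depend only on $\chi$.

Suppose first that $\tau>1/(3\chi)$. Then $1/N\le3\chi\mu\delta$, and (10) gives $\mu^2\mathcal K=O(\mu\delta\mathcal T)$. The last two terms of (14) are $O(\mu^2\mathcal K)$. Hence $\mathcal M_i=\mathcal L+\mathcal P_i+O(\mu\delta\mathcal T)$, and (15) follows from (12).

From now on let $\tau\le1/(3\chi)$, which is the range $\mu\le\nu/(3\delta^2N)$. Neither the argument below nor Lemmas 1–4 use convexity of the individual losses. Put $\omega=\Gamma\mu\sqrt{\mathcal K}$. By (10), $\mu^2\mathcal KN\tau=O(\mathcal T)$. Since $\tau/N=\mu\delta$, it follows that

$$\tau\mu\sqrt{\mathcal K}=O\big(\sqrt{\mu\delta\,\mathcal T}\big),\qquad\tau^2\mu^2\mathcal K\sqrt N=O\big(\sqrt{\mu\delta}\,\mathcal T\big).\tag{29}$$

Let $\widetilde H_n=H_n-H$. Define a correction to the long-term model by

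$$y^{k+1}=A^Ny^k+\mu^2\Lambda^k,\qquad y^0=0,\qquad\Lambda^k=\sum_{j<l}\widetilde H_{\sigma^k(l)}g_{\sigma^k(j)}.$$

Lemma 4 gives $\mathbb E\Lambda^k=NHb$ and $\|\Lambda^k\|_2\le C\delta N\sqrt{\mathcal K}$. We also have

$$\|A^j-(I-\mu jH)\|\le\tau^2/2\quad(0\le j\le N),\qquad\|A^N\|\le1-\tau/\chi+\tau^2/2.\tag{30}$$

Thus $\|y^k\|_2=O(\mu\sqrt{\mathcal K})$. Steps 1–3 establish

$$\limsup_{k\to\infty}\max_{0\le i\le N}\|w_i^k-z_i^k-y^k\|_2=O(\tau\omega).\tag{31}$$

In these three steps we drop the superscript $k$ on iterates and permutations, so subscripts denote positions within the epoch.

**Step 1: The nonlinear remainder.** Let $\Delta=\max_l\|w_l-w_0\|_4$. By (18) and the Lipschitz condition,

$$\Delta\le C\mu\sqrt N\mathcal K_4^{1/4}+\tau(\|w_0\|_4+\Delta).$$

Since $\tau\le1/3$, this gives $\Delta\le\frac32\tau\|w_0\|_4+C\mu\sqrt N\mathcal K_4^{1/4}$. Next,

$$w_N=w_0-\mu N\nabla J(w_0)-\mu\sum_l\big(\nabla Q_{\sigma(l)}(w_{l-1})-\nabla Q_{\sigma(l)}(w_0)\big).$$

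A gradient step on $J$ of size $\mu N\le1/\delta$ contracts the distance to $w^\star$ by $1-\mu\nu N$. Hence

$$\|w_N\|_4\le\Big(1-\frac\tau\chi\Big)\|w_0\|_4+\tau\Delta\le\Big(1-\frac\tau{2\chi}\Big)\|w_0\|_4+C\tau\mu\sqrt N\mathcal K_4^{1/4}.$$

For all sufficiently large $k$ we therefore have $\max_l\|w_l\|_4=O(\mu\sqrt N\mathcal K_4^{1/4})$. By Assumption 3,

$$\mu\sum_l\|\xi_{\sigma(l)}(w_{l-1})\|_2=O\big(\kappa\mu^3N^2\sqrt{\mathcal K_4}\big)=O(\tau^2\omega).\tag{32}$$

**Step 2: Fluctuation of the Hessians.** Let $u_l=\mu\sum_{j\le l}\widetilde H_{\sigma(j)}z_{j-1}$. We claim that

$$\max_l\|u_l\|_2\le C\tau\omega,\qquad\|u_N+\mu^2\Lambda^k\|_2\le C\tau^2\omega.\tag{33}$$

By Lemma 2, the bound in Lemma 3 is at most $C\ell\mu\sqrt{N\mathcal K/m}$. Split each summand of $u_l$ into its conditional mean and a martingale difference. By Lemma 3 with $f_n(x)=\widetilde H_nx$, the conditional means contribute at most

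$$C\mu^2\delta\sum_{m=1}^N\sqrt{N\mathcal K/m}\le C\tau\omega.$$

The martingale contributes at most $2\mu\delta Z\sqrt N\le C\tau\omega$. This proves the first claim.

For the second, substitute $z_{l-1}=z_0-\mu\sum_{j<l}(g_{\sigma(j)}+Hz_{j-1})$ and use $\sum_n\widetilde H_n=0$:

$$u_N+\mu^2\Lambda^k=-\mu^2\sum_j\Big(\sum_{l\ge j}\widetilde H_{\sigma(l)}Hz_{j-1}-\widetilde H_{\sigma(j)}Hz_{j-1}\Big).$$

Apply Lemma 3 with $f_n(x)=\widetilde H_nHx$ and $i=j-1$. Each parenthesis then has $\|\cdot\|_2$-norm at most $C\delta^2\mu N\sqrt{\mathcal K}$. Summing over $j$ proves (33).

**Step 3: Tracking.** The difference $d_l=w_l-z_l$ satisfies

$$d_l-d_0=-\mu\sum_{j\le l}H_{\sigma(j)}d_{j-1}-u_l-\mu\sum_{j\le l}\xi_{\sigma(j)}(w_{j-1}).\tag{34}$$

For large $k$, (32), (33) and $\tau\le1/3$ give

$$\max_l\|d_l-d_0\|_2\le\tfrac32\tau\|d_0\|_2+O(\tau\omega).\tag{35}$$

Take $l=N$ in (34) and write $d_{j-1}=d_0+(d_{j-1}-d_0)$. Using $\sum_nH_n=NH$ together with (30), (32), (33) and (35), we get

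$$\|d_N-A^Nd_0-\mu^2\Lambda^k\|_2\le2\tau^2\|d_0\|_2+O(\tau^2\omega).$$

Since $\|d_0\|_2\le\|d_0-y^k\|_2+O(\omega)$, it follows that

$$\|d_N-y^{k+1}\|_2\le\Big(1-\frac\tau\chi+\frac52\tau^2\Big)\|d_0-y^k\|_2+O(\tau^2\omega).$$

The factor in parentheses is at most $1-\tau/(6\chi)$. Iterating over $k$ proves (31) for $i=0$, and (35) extends it to all $i$.

**Step 4: Second moment at the start of an epoch.** The vector $v^k=z_0^k+y^k$ obeys

$$v^{k+1}=A^Nv^k+\mu^2NHb+\eta_1+\eta_2,$$

where

$$\eta_1=-\mu\sum_jA^{N-j}g_{\sigma^k(j)},\qquad\eta_2=\mu^2(\Lambda^k-\mathbb E\Lambda^k).$$

The pairs $(\eta_1,\eta_2)$ have mean zero and are i.i.d. across epochs. The mean of $v^k$ therefore tends to

$$(I-A^N)^{-1}\mu^2NHb=\mu b+O(\tau\mu\|b\|).$$

By (29) and $\|b\|=O(\sqrt{\mathcal K})$, the squared norm of this limit is $\mu^2\|b\|^2+O(\sqrt{\mu\delta}\,\mathcal M_0)$.

With $W=(I-A^{2N})^{-1}$, the trace of the covariance of $v^k$ tends to

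$$V=\mathbb E\|\eta_1+\eta_2\|_W^2=\mathcal L+2\,\mathbb E\eta_1^{\mathsf T}W\eta_2+\mathbb E\|\eta_2\|_W^2.$$

Let $W_0=(2\mu NH)^{-1}$ and $\eta_0=\mu^2\sum_j(N-j)Hg_{\sigma^k(j)}$. Comparing eigenvalues gives $\|W-W_0\|\le1$ and $\|W_0\|\le\chi/(2\tau)$. By (17), (30) and $\sum_ng_n=0$,

$$\|\eta_1\|_2\le C\tau\mu\sqrt{N\mathcal K},\qquad\|\eta_1-\eta_0\|_2\le C\tau^2\mu\sqrt{N\mathcal K}.$$

Also, $\|\eta_2\|_2\le C\tau\mu\sqrt{\mathcal K}$. In the last two terms of $V$, replace $W$ by $W_0$ and then $\eta_1$ by $\eta_0$. The Cauchy–Schwarz inequality gives

$$V=\mathcal L+\mathbb E\|\eta_0+\eta_2\|_{W_0}^2-\mathbb E\|\eta_0\|_{W_0}^2+O\big(\tau^2\mu^2\mathcal K\sqrt N\big).$$

The vectors $(\eta_0+\eta_2)/\mu^2$ and $\eta_0/\mu^2$ are the centered double sums of Lemma 4, with $B_n=H_n$ and $B_n=H$ respectively. Hence

$$\mathbb E\|\eta_0+\eta_2\|_{W_0}^2=\frac{\mu^3}{24}\big(N^2\operatorname{Tr}(HR)+N\Theta\big),\qquad\mathbb E\|\eta_0\|_{W_0}^2=\frac{\mu^3}{24}(N^2+N)\operatorname{Tr}(HR).$$

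On the other hand, (10), the expansion $\varphi(x)=x^2/3+O(x^4)$ and $\tau^2/N\le\mu\delta$ give

$$\mathcal L=\mathcal T+\frac{\mu^3N}{24}\operatorname{Tr}(HR)+O(\mu\delta\mathcal T).$$

Combining these relations with (29) yields $V=\mathcal T+\mu^3N\Theta/24+O(\sqrt{\mu\delta}\,\mathcal T)$. Since $N\le1/(\mu\delta)$, we conclude that

$$\lim_{k\to\infty}\mathbb E\|v^k\|^2=\mathcal M_0\big(1+O(\sqrt{\mu\delta})\big).\tag{36}$$

**Step 5: Other positions.** The vector $z_i^k-A^iz_0^k$ has mean zero and is independent of $(z_0^k,y^k)$. Thus

$$\mathbb E\|z_i^k+y^k\|^2=\mathbb E\|v^k\|^2+\big(\mathbb E\|z_i^k\|^2-\mathbb E\|z_0^k\|^2\big)+2\,\mathbb E\,(y^k)^{\mathsf T}(A^i-I)z_0^k.$$

The middle term tends to $\mathcal P_i$ by Lemma 1. The last term is $O(\tau\mu\sqrt{\mathcal K\mathcal L})$, which is $O(\sqrt{\mu\delta}\,\mathcal T)$ by (10) and (29). Together with (36), this gives

$$\limsup_{k\to\infty}\Big|\,\|z_i^k+y^k\|_2-\sqrt{\mathcal M_i}\,\Big|=O\big(\sqrt{\mu\delta\,\mathcal M_i}\big).$$

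By (29), the error in (31) is $O(\Gamma\sqrt{\mu\delta\,\mathcal M_i})$. The triangle inequality now proves (15). ∎
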